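# Overfitting the Pool in Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what is learned by minimising the objective of CI-VI, the compositional solver for semi-implicit variational inference due to Moens et al. That objective averages over a pool of $n$ noise vectors, drawn once and then frozen. We consider Gaussian conditionals with a bounded, $\Lambda$-Lipschitz mean network and noise dimension $k\ge3$. The outcome is governed by $w=\Lambda n^{-1/k}$. For a representable posterior, every minimiser has KL error $\min(w,1)^2$ up to logarithms, from above and from below. As $w\to\infty$, every minimiser collapses to a single Gaussian on the boundary of the allowed region, whatever the posterior.

We then show that one extra term, which preserves the compositional form, removes both failures for representable posteriors. The error becomes smaller than every power of $w$. Moreover, minimisers stay consistent even when the network may be any measurable map with the same bounded range.

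## 1 Introduction

Variational inference (VI) fits an approximate posterior by maximising an evidence lower bound (ELBO). Semi-implicit VI (SIVI) [2] gains flexibility by letting a neural network, fed with noise, output the parameters of a simple conditional density. The resulting marginal density is an intractable expectation. It has been handled by surrogate bounds [2], Markov chains [3] and kernel discrepancies [4].

Moens et al. [1] take another route. Their method, CI-VI, draws a pool of $n$ outer noise vectors and maintains a running estimate of the inner expectation at each of them. This turns SIVI into a compositional problem, for which faster solvers have since appeared [5]. The pool must stay fixed for the running estimates to be meaningful. The authors observe that their formulation is exact only as $n\to\infty$, and their guarantee concerns the pooled problem. We ask the question that this leaves: *how good is the solution of the pooled problem, and how large must the pool be?*

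Freezing the noise is a sample average approximation, whose optimistic bias is classical [6]. The closest work in VI concerns Gaussian families. Giordano et al. [7] prove that the frozen full-covariance objective degenerates unless the number of draws is of the order of the dimension. They argue that other expressive families suffer in the same way. Burroni et al. [8] observe overfitting empirically and enlarge the sample until a test stops detecting it. We know of no matching error bounds for a neural family, and of no frozen objective proved consistent without capacity control.

We supply both. Theorem 1 gives the error of the pooled solution. Its exponent depends on the dimension of the network's *input noise*, even for a one-dimensional Gaussian posterior. Theorem 2 identifies the solution when the pool is too small. Theorems 3 and 4 show that a frozen pool can nevertheless be used with arbitrarily expressive networks, provided that the summand is changed.

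The summand we use is Schulman's non-negative KL estimator [9] with a fitted normalising constant. It is related to the log-variance loss [10] and to "sticking the landing" gradients [11]. Those devices were introduced to reduce variance under fresh sampling. Our contribution is the guarantee on a frozen pool.

## 2 Pooled semi-implicit variational inference

This section introduces the model, states what the pooled objective learns, and then repairs it. All proofs are in the appendix.

### 2.1 Semi-implicit families

Let $\epsilon\sim\mathcal N(0,I_k)$ with $k\ge3$ and $u\sim\mathcal N(0,I_d)$ be independent, and let $\varphi$ be the density of $u$. Let $B\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin. A mean map $\mu:\mathbb R^k\to B$ defines
$$z=\mu(\epsilon)+u,\qquad q_\mu(z)=\mathbb E_{\hat\epsilon}\,\varphi(z-\mu(\hat\epsilon)).$$
This is the Gaussian family of [1], with a bounded mean and a fixed covariance.

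We write $\mathcal M_\Lambda$ for the $\Lambda$-Lipschitz maps into $B$, where $\Lambda\ge1$, and $\mathcal M_\infty$ for all Borel maps into $B$. The set $\mathcal Q=\{q_\mu:\mu\in\mathcal M_\infty\}$ consists of all mixtures $\varphi*G$ with $G$ a probability measure on $B$. For a positive continuous posterior $p(z)=p(z\mid x)$, the goal is to minimise
$$\mathcal L(\mu)=\mathrm{KL}(q_\mu\|p).$$

### 2.2 SIVI on a frozen pool

Draw independent copies $(\epsilon_i,u_i)_{i\le n}$ of $(\epsilon,u)$ and put $z_i=\mu(\epsilon_i)+u_i$. CI-VI tracks the inner expectations $y_i=q_\mu(z_i)/p(x,z_i)$ and minimises $\frac1n\sum_i\log y_i$; see [1, Eq. (3)]. Up to the additive constant $\log p(x)$, this is
$$\mathcal L_n(\mu)=\frac1n\sum_{i=1}^n\log\frac{q_\mu(z_i)}{p(z_i)}.\tag{1}$$
The inner expectations in (1) are exact, so our results do not depend on how they are estimated.

The weakness of (1) is that a network can treat the pool differently from the rest of its input space. Suppose it leaves the $z_i$ where an exact sampler of $p$ would put them, and moves everything else. Then (1) estimates $-\mathrm{KL}(p\|q_\mu)$, so the network is rewarded for being wrong. The displacement it can hide between pool points is of order $\bar w$, where
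$$w=\Lambda n^{-1/k},\qquad \bar w=\min(w,1).$$

**Theoretical guarantees.** Fix $\delta\in(0,1)$. Positive constants $c,C,n_0$ depend only on $d,k,R,\delta$ and any displayed subscript. They may change from line to line.

**Assumption 1.** We have $p=q_{\mu_0}$ for a $\Lambda/2$-Lipschitz map $\mu_0$ with $|\mu_0|\le R/2$.

Under this assumption there is no approximation error, so all remaining error is caused by the pool.

**Theorem 1 (Error of the pooled solution).** *Let Assumption 1 hold, with $\Lambda<\infty$ and $n\ge n_0$. With probability at least $1-\delta$, we have $\min_{\mathcal M_\Lambda}\mathcal L_n\le-c\bar w^2$, and every $\hat\mu\in\mathcal M_\Lambda$ with $\mathcal L_n(\hat\mu)\le\frac12\min_{\mathcal M_\Lambda}\mathcal L_n$ satisfies*
$$\frac{c\,\bar w^2}{\log^{3d+2}(e/\bar w)}\;\le\;\mathrm{KL}(q_{\hat\mu}\|p)\;\le\;C\,\bar w^2\log^{3d+2}(e/\bar w).$$
*If $\mu_0$ is constant, so that $p$ is Gaussian, both logarithms can be deleted.*

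Minimisers exist by the Arzelà–Ascoli theorem, and they are consistent exactly when $\Lambda=o(n^{1/k})$. The slow rate does not reflect the size of $\mathcal Q$. Members of $\mathcal Q$ can be learned from $n$ independent samples with squared Hellinger error $\mathrm{polylog}(n)/n$ [12]. The rate arises because (1) depends on the sampler as well as on its law.

Beyond the threshold, the solution has the same form for every posterior.

**Theorem 2 (Collapse).** *Let $p$ be any positive continuous density, $1\le\Lambda\le\infty$ and $n\ge n_0$. With probability at least $1-\delta$, for every minimiser $\hat\mu$ of $\mathcal L_n$ over $\mathcal M_\Lambda$ there is a point $b$ with $|b|=R$ and*
$$\mathrm{KL}\big(q_{\hat\mu}\,\|\,\mathcal N(b,I_d)\big)\le Cw^{-k}.$$
*For $\Lambda=\infty$ the right-hand side is zero.*

### 2.3 A repaired objective

**Development.** The ratios $1/y_i$ are importance weights. We add to the objective the log-evidence estimate that they give on the same pool:
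$$\mathcal R_n(\mu)=\frac1n\sum_{i=1}^n\log y_i+\log\Big(\frac1n\sum_{i=1}^n\frac1{y_i}\Big).\tag{2}$$
The unknown $p(x)$ cancels. With $\psi(t)=t+e^{-t}-1\ge0$, a one-dimensional minimisation gives
$$\mathcal R_n(\mu)=\min_{\lambda\in\mathbb R}\ \frac1n\sum_{i=1}^n\psi\Big(\log\frac{q_\mu(z_i)}{p(z_i)}+\lambda\Big).\tag{3}$$
Thus no map scores better than the true posterior. It remains to show that a wrong map cannot score nearly as well by steering the $z_i$ onto a level set of $q_\mu/p$.

**On implementation.** By (3), the repair keeps the compositional form of [1]. One multiplies the inner function by $e^\lambda$, with $\lambda$ a trainable scalar, and replaces the outer function $\log y_i$ by $\log y_i+1/y_i-1$. No further density evaluations are needed.

**Theoretical guarantees.** Below the threshold, (2) estimates the KL divergence with almost multiplicative accuracy.

**Theorem 3 (Relative accuracy).** *Let $p\in\mathcal Q$ and $\Lambda<\infty$. With probability at least $1-\delta$, for all $\eta\in(0,1)$ and $\mu\in\mathcal M_\Lambda$,*
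$$|\mathcal R_n(\mu)-\mathcal L(\mu)|\le C_\eta\,\bar w\,\mathcal L(\mu)^{1-\eta}.$$
*On the same event, if $M\ge1$ and $w\le c_M$, every minimiser $\tilde\mu$ of $\mathcal R_n$ over any class $\mathcal M\subseteq\mathcal M_\Lambda$ satisfies*
$$\mathcal L(\tilde\mu)\le\max\Big\{w^M,\ (1+C_M\sqrt w)\inf_{\mathcal M}\mathcal L\Big\}.$$

For consistency, the Lipschitz constraint is not needed at all.

**Theorem 4 (Consistency without capacity control).** *For every $\tau>0$ there is $\tau'>0$, depending only on $\tau,d,R$, with the following property. With probability at least $1-e^{-\tau'n}/\tau'$, simultaneously for all $p\in\mathcal Q$ and all $\mu\in\mathcal M_\infty$,*
$$\mathcal R_n(\mu)\le\tau'\quad\Longrightarrow\quad\mathrm{KL}(q_\mu\|p)\le\tau.$$

Here $\min_{\mathcal M_\infty}\mathcal R_n=0$, so the conclusion covers every minimiser. The required pool size is independent of $k$ and of the network. This holds although a map in $\mathcal M_\infty$ can choose its $n$ pool values freely in $B$, separately from its law.

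## 3 Examples and consequences

**A Gaussian posterior.** Let $p=\mathcal N(0,I_d)$ and fix $\Lambda$. By Theorem 1, accuracy $\tau$ requires a pool of size $\Theta(\tau^{-k/2})$. For the noise dimension $k=10$ used in several experiments of [1], this is $\Theta(\tau^{-5})$. With the objective (2), the required size grows more slowly than any power of $1/\tau$.

**An unconstrained network.** For the same posterior, convexity gives $\mathcal L\le R^2/2$ throughout $\mathcal M_\infty$. By Theorem 2, every minimiser of (1) over $\mathcal M_\infty$ attains this value. The pooled objective therefore selects a *worst* member of the variational family. Minimisers of (2), on the same pool and over the same class, converge to the posterior.

**The role of the range bound.** Theorem 4 needs some bound on the range. Otherwise the choice $\mu(\epsilon_i)=-u_i$ puts every $z_i$ at the origin and gives $\mathcal R_n=0$ for any $q_\mu$.

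## 4 Conclusions and Future Work

The frozen pool of CI-VI has an overfitting threshold at $n\asymp\Lambda^k$. Larger pools give error about $\Lambda^2n^{-2/k}$, and much smaller pools cause collapse. A change of the outer function removes the threshold for consistency.

Our results concern minimisers and near-minimisers over rich classes. They do not describe the iterates of a short run, and a small fixed architecture may overfit less. We have also kept the conditional covariance fixed. Open directions include learned covariances, the exact logarithm in Theorem 1, and an explicit $\tau'$ in Theorem 4.

## Appendix A: Theoretical Guarantees

We prove three lemmas and then the theorems. For smooth $F:\mathbb R^d\to\mathbb R$, define
$$|F|_z=\max_{|\alpha|\le d+2}|\partial^\alpha F(z)|,\qquad \|F\|=\sup_z e^{-0.3|z|^2}|F|_z,$$
$$\mathcal E_\mu[F]=\frac1n\sum_iF(\mu(\epsilon_i)+u_i)-\int Fq_\mu.$$

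### A.1 Fluctuations of the pool

We use the following case of [13, Theorem 1]. For $k\ge3$, the expected 1-Wasserstein distance between $\mathcal N(0,I_k)$ and the empirical measure of $N$ independent draws is at most $CN^{-1/k}$.

**Lemma 1.** *Fix $\mu_0\in\mathcal M_\infty$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that, simultaneously for all $F$ with $\|F\|<\infty$ and all $\mu\in\mathcal M_\Lambda$,*
$$|\mathcal E_\mu[F]|\le\Xi\,\bar w\,\|F\|,\qquad |\mathcal E_{\mu_0}[F]|\le\Xi\,n^{-3/8}\|F\|.$$

*Proof.* Write $\mathbb D$ for the pool average minus the expectation. For $j\in\mathbb Z^d$, let $Q_j=j+[0,1)^d$ and $\gamma_j=\mathbb P(u\in Q_j)\le Ce^{-|j|^2/2+C|j|}$.

Fix a smooth compactly supported $\chi$ equal to one on $Q_0+B$. Expand $\chi(\cdot-j)F$ in a Fourier series on a cube of fixed size containing its support. On $Q_j+B$ this gives $F(z)=\sum_\omega c_{j\omega}e^{\mathrm i\omega\cdot z}$, with $\omega$ in a fixed lattice. Integration by parts gives
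$$|c_{j\omega}|\le C\|F\|\,e^{0.3|j|^2+C|j|}(1+|\omega|)^{-d-2}.$$
With $Y_{j\omega}(u)=\mathbf 1_{Q_j}(u)e^{\mathrm i\omega\cdot u}$, absolute convergence yields
$$\mathcal E_\mu[F]=\sum_{j,\omega}c_{j\omega}\,\mathbb D\big[e^{\mathrm i\omega\cdot\mu(\epsilon)}\,Y_{j\omega}(u)\big].\tag{4}$$

Let $Z(Y)$ be the supremum of $|\mathbb D[g(\epsilon)Y(u)]|$ over complex 1-Lipschitz $g$ with $|g|\le1$. For Borel $S\subseteq Q_j$, let $N_S$ count the $u_i$ in $S$. Condition on the $u_i$ and apply the Wasserstein bound to the corresponding $\epsilon_i$:
$$n\,\mathbb EZ(\mathbf 1_S)\le C\,\mathbb EN_S^{1-1/k}+\mathbb E|N_S-\mathbb EN_S|\le C(n\gamma_j)^{1-1/k}.$$
The last step uses Jensen's inequality and
$$\min(\sqrt t,2t)\le2t^r\qquad(t\ge0,\ \tfrac12\le r\le1).\tag{5}$$
The positive and negative parts of $\operatorname{Re}Y_{j\omega}$ and $\operatorname{Im}Y_{j\omega}$ are averages of such indicators. Hence $\mathbb EZ(Y_{j\omega})\le Cn^{-1/k}\gamma_j^{2/3}$.

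The function $e^{\mathrm i\omega\cdot\mu}/(\Lambda(1+|\omega|))$ is an admissible $g$. So (4) gives
$$|\mathcal E_\mu[F]|\le C\Lambda\|F\|\sum_{j,\omega}e^{0.3|j|^2+C|j|}(1+|\omega|)^{-d-1}Z(Y_{j\omega}).$$
The sum depends on neither $F$ nor $\mu$. Its mean is at most $Cn^{-1/k}$, because $1/3>0.3$. This proves the first bound when $w\le1$. When $w>1$, use the integrable envelope $|F(\mu(\epsilon)+u)|\le\|F\|e^{0.3(|u|+R)^2}$.

For the fixed map $\mu_0$, each $\mathbb D[\cdot]$ in (4) has expected modulus at most $\min(\sqrt{\gamma_j/n},2\gamma_j)$. By (5), this is at most $2n^{-3/8}\gamma_j^{5/8}$. The resulting series converges because $5/16>0.3$. Take $\Xi$ to be the sum of the three random factors obtained. ∎

### A.2 Derivatives of the log-ratio

For $q,p\in\mathcal Q$, put $f=\log(q/p)$ and $H^2=\int(\sqrt q-\sqrt p)^2\le2$. Recall that $H^2$ is at most either KL divergence between $q$ and $p$. By Cauchy–Schwarz,
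$$\Big|\int g\,(q-p)\Big|\le H\Big(2\int g^2(q+p)\Big)^{1/2}.\tag{6}$$
Let $\kappa=3d/2+1$ and $\ell(t)=(\kappa+\log(2/t))^\kappa$. On $(0,2]$, $\ell$ decreases and $t\ell(t)$ increases. Related derivative bounds and Hermite expansions appear in [14, 15].

**Lemma 2.** *For distinct $q,p\in\mathcal Q$:*

*(a) $\|f\|\le CH\ell(H)$.*

*(b) $|f|_z\le C_\eta H^{1-\eta}e^{0.1|z|^2}$ for every $\eta\in(0,1)$.*

*(c) If $p=\varphi(\cdot-m_0)$, then $\|f\|\le CH$.*

*Proof.* Write $q=\varphi*G$ and $A(z)=q(z)/\varphi(z)=\int e^{z\cdot m-|m|^2/2}dG(m)$. Define $A_0$ from $p$ in the same way, and let $D=A-A_0$.

Every convex combination of $A$ and $A_0$ lies between $e^{-R|z|-R^2/2}$ and $e^{R|z|}$. Its derivatives up to order $d+2$ are bounded by $Ce^{R|z|}$. Since $f=D\int_0^1(A_0+tD)^{-1}dt$, we get
$$|f(z)|\le2R|z|+R^2/2,\qquad |f|_z\le Ce^{C|z|}|D|_z\le Ce^{C|z|}.\tag{7}$$
Also $D^2\le4e^{R|z|}(\sqrt A-\sqrt{A_0})^2$, so $\int D^2e^{-0.56|z|^2}dz\le CH^2$.

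In the variable $y=\sqrt{1.12}\,z$, we have $D=\int e^{y\cdot v-|v|^2/2}d\nu(v)$, where $\nu$ is a signed measure on $B$ of total variation at most 2. Expand $D=\sum_\beta a_\beta h_\beta(y)$ in the orthonormal Hermite basis of $L^2(\varphi)$. The generating function gives $a_\beta=\int v^\beta d\nu/\sqrt{\beta!}$. Together with Parseval's identity, this yields
$$|a_\beta|\le\min\big\{CH,\ 2R^{|\beta|}/\sqrt{\beta!}\big\}.\tag{8}$$
We use three classical facts:

- Differentiation: $\partial_jh_\beta=\sqrt{\beta_j}\,h_{\beta-e_j}$.
- Cramér's inequality: $|h_\beta(y)|\le Ce^{|y|^2/4}$.
- Mehler's formula: $\sum_\beta t^{|\beta|}h_\beta(y)^2=(1-t^2)^{-d/2}e^{t|y|^2/(1+t)}$ for $0<t<1$.

(a) The first two facts give
$$|D|_z\le Ce^{0.28|z|^2}\sum_\beta(1+|\beta|)^{d/2+1}|a_\beta|.$$
By (8), the terms with $|\beta|\le N$ sum to at most $CHN^\kappa$, and the others to at most $Ce^{-N}$. Take $N=\lceil\log(4/H)\rceil$ and apply (7).

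(b) Mehler's formula at $t=1/10$ gives $|h_\beta(y)|\le C\,10^{|\beta|/2}e^{0.06|z|^2}$. Taking a weighted geometric mean of the bounds in (8),
$$|D|_z\le CH^{1-\eta}e^{0.06|z|^2}\sum_\beta(1+|\beta|)^{d/2+1}\,10^{|\beta|/2}R^{\eta|\beta|}(\beta!)^{-\eta/2}.$$
The series converges, and (7) finishes the proof.

(c) Let $m\sim G$ and $s=|\mathbb E(m-m_0)|+\mathbb E|m-m_0|^2$. Taylor expansion in $m$ about $m_0$ gives $|D|_z\le Cse^{C|z|}$. Applying (6) to the coordinates of $z$ and to $|z-m_0|^2$ gives $s\le CH$. Now use (7). ∎

### A.3 A uniqueness lemma

The next statement is of Müntz type; see [16, 17] for the multivariate theory. We include a direct proof of the version we need.

**Lemma 3.** *Let $\nu$ be a finite signed measure on $\mathbb R^d$ with compact support. If, for some $r>0$, the function $F(z)=\int e^{z\cdot m}d\nu(m)$ has a zero in every closed ball of radius $r$ in $\mathbb R^d$, then $\nu=0$.*

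*Proof.* Constants here may depend on $\nu$ and $r$. Suppose $\nu\ne0$, and let $\rho$ be the largest norm of a point in its support. For $T\ge1$, put
$$V(z)=F(z)e^{-|z|^2/2T}=\int e^{-|z-Tm|^2/2T}e^{T|m|^2/2}d\nu(m).$$
Its Fourier transform is
$$\hat V(\xi)=(2\pi T)^{d/2}e^{-T|\xi|^2/2}\int e^{-\mathrm iT\xi\cdot m+T|m|^2/2}d\nu(m).\tag{9}$$

The zeros of $F$ give $\|V\|_\infty\le r\|\nabla V\|_\infty$. Choose a Schwartz function $K$ with $\hat K=1$ near the origin, and dilate it until $r\|\nabla K\|_1\le\frac12$. Say $\hat K=1$ on $\{|\xi|\le a\}$, where $a>0$ is independent of $T$. Splitting $V=K*V+(V-K*V)$ gives
$$\|V\|_\infty\le\tfrac12\|V\|_\infty+C\int_{|\xi|>a}|\xi|\,|\hat V(\xi)|\,d\xi.$$
By (9), it follows that $\|V\|_\infty\le Ce^{T(\rho^2/2-a^2/4)}$.

Outside the ball of radius $(\rho+a)T$ we have $|z-Tm|>aT$ on the support of $\nu$. So the integral of $|V|$ there is at most $CT^{d/2}e^{T(\rho^2/2-a^2/4)}$. Combining the two regions,
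$$\|V\|_1\le Ce^{T(\rho^2/2-a^2/8)}.$$

Set $S(m)=|m|^2/2-\rho^2/2+a^2/8$ and fix $\theta\in\mathbb R^d$. Evaluating (9) at $\xi=\theta/T$ shows that $\int e^{-\mathrm i\theta\cdot m+TS(m)}d\nu$ is bounded for $T\ge1$. The contribution of $\{S\le0\}$ is also bounded. Hence
$$\Phi(T)=\int_{\{S>0\}}e^{-\mathrm i\theta\cdot m+TS(m)}d\nu(m)$$
is bounded on the positive real axis.

The function $\Phi$ is entire of exponential type and is bounded on the closed left half-plane. By Phragmén–Lindelöf it is bounded on the two remaining quadrants, and so it is constant. Letting $T\to-\infty$ shows that $\Phi=0$.

Thus $\Phi(0)=0$ for every $\theta$, which means that $\nu$ vanishes on the open set $\{S>0\}$. This set contains the sphere of radius $\rho$, contradicting the definition of $\rho$. ∎

### A.4 Proof of Theorem 1

Work on the event $\{\Xi\le C\}$, which has probability at least $1-\delta$ by Markov's inequality.

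*Step 1: a map that beats the truth.* We use a fooling function of the kind familiar from quadrature lower bounds [18]. Let $r=(2n)^{-1/k}$ and $t=\frac12\min(\Lambda r,R)\ge c\bar w$. Define
$$\zeta(\epsilon)=\min\Big\{1,\ \frac1r\min_i\|\epsilon-\epsilon_i\|_\infty\Big\},\qquad\mu^\sharp=\mu_0+t\,\zeta\,e_1.$$
By Assumption 1, $\mu^\sharp\in\mathcal M_\Lambda$.

The set $\{\zeta<1\}$ has Gaussian measure at most $n(2r)^k(2\pi)^{-k/2}\le\frac12$. So the means of $q_{\mu^\sharp}$ and $p$ differ by at least $t/2$. By (6), their Hellinger distance satisfies $H_\sharp\ge c\bar w\ge cn^{-1/3}$.

Let $f^\sharp=\log(q_{\mu^\sharp}/p)$. The maps $\mu^\sharp$ and $\mu_0$ agree on the pool. Lemma 1 is uniform in $F$, so it applies to the random function $f^\sharp$. With Lemma 2(a), we obtain
$$\mathcal L_n(\mu^\sharp)=-\mathrm{KL}(p\|q_{\mu^\sharp})+\mathcal E_{\mu_0}[f^\sharp]\le-H_\sharp^2+Cn^{-3/8}H_\sharp\,\ell(H_\sharp).$$
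Since $\ell(H_\sharp)/H_\sharp\le Cn^{1/3}\log^\kappa n$, the right-hand side is at most $-H_\sharp^2/2\le-c\bar w^2$ for $n\ge n_0$.

*Step 2: a two-sided inequality.* Let $\hat\mu$ be as in the theorem, and let $H$ be the Hellinger distance between $q_{\hat\mu}$ and $p$. Step 1 gives $\mathcal L_n(\hat\mu)\le-c\bar w^2$, so in particular $H>0$. By Lemmas 1 and 2(a),
$$H^2+c\bar w^2\le\mathcal L(\hat\mu)+c\bar w^2\le\mathcal L(\hat\mu)-\mathcal L_n(\hat\mu)\le C\bar wH\ell(H).\tag{10}$$

*Step 3: the upper bound.* If $H\le\bar w$, the right-hand side of (10) is at most $C\bar w^2\ell(\bar w)$. If $H>\bar w$, then $\ell(H)\le\ell(\bar w)$, and (10) gives $H\le C\bar w\ell(\bar w)$. In both cases $\mathcal L(\hat\mu)\le C\bar w^2\ell(\bar w)^2$.

*Step 4: the lower bound.* By (10), $H\ell(H)\ge c\bar w$. As $H\ell(H)\le C\sqrt H$, this forces $H\ge c\bar w^2$, and hence $\ell(H)\le C\ell(\bar w)$. Therefore $\mathcal L(\hat\mu)\ge H^2\ge c\bar w^2/\ell(\bar w)^2$.

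Finally, $\ell(\bar w)^2\asymp\log^{3d+2}(e/\bar w)$. For Gaussian $p$, Lemma 2(c) lets us replace $\ell$ by 1 throughout. ∎

*Remark.* The same bounds hold for minimisers over any subclass of $\mathcal M_\Lambda$ that contains $\mu^\sharp$. The function $\zeta$ is a ReLU network with $O(nk)$ units.

### A.5 Proof of Theorem 2

For $j\le d$, let $U_j$ be the unit ball centred at $(2R+2)\sqrt d\,e_j$. By the law of large numbers, for $n\ge n_0$ the following hold with probability at least $1-\delta$: each $U_j$ contains at least $cn$ of the $u_i$, and $\frac1n\sum_ie^{2R|u_i|}\le C$.

Let $\hat\mu$ be a minimiser, with pool points $z_i$ and their average $\bar z$. Choose $b_0$ with $|b_0|=R$ and $|\bar z-b_0|=|\bar z|+R$.

*Step 1: a competitor.* Define $\mu'$ to equal $\hat\mu$ at the $\epsilon_i$, and to equal $b_0$ at points whose distance from all the $\epsilon_i$ is at least $2R/\Lambda$. This partial map is $\Lambda$-Lipschitz. Extend it by Kirszbraun's theorem and project onto $B$, obtaining $\mu'\in\mathcal M_\Lambda$. For $\Lambda=\infty$, simply set $\mu'=b_0$ off the pool.

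The set $\{\mu'\ne b_0\}$ has Gaussian measure at most $Cn\Lambda^{-k}=Cw^{-k}$. Therefore
$$q_{\mu'}(z)\le\varphi(z-b_0)\big(1+Cw^{-k}e^{2R|z|}\big).$$
The two maps have the same pool points, so the posterior cancels from $\mathcal L_n(\hat\mu)\le\mathcal L_n(\mu')$. This leaves
$$\frac1n\sum_i\log q_{\hat\mu}(z_i)\le\frac1n\sum_i\log\varphi(z_i-b_0)+Cw^{-k}.\tag{11}$$

*Step 2: the Jensen gap.* With the pool held fixed, let $m,m'$ be independent copies of $\hat\mu(\epsilon)$. Put
$$J_i=\log\mathbb E\,\varphi(z_i-m)-\mathbb E\log\varphi(z_i-m)\ge0.$$
Expanding the squares gives
$$\frac1n\sum_i\log\frac{\varphi(z_i-m)}{\varphi(z_i-b_0)}=\frac{(|\bar z|+R)^2-|\bar z-m|^2}{2}\ge\frac{R^2-|m|^2}{2}\ge\frac{(R-|m|)^2}{2}.$$
So (11) implies
$$\frac1n\sum_iJ_i+\frac12\mathbb E(R-|m|)^2\le Cw^{-k}.\tag{12}$$

*Step 3: concentration at one point.* If $u_i\in\bigcup_jU_j$, then $X=\log\varphi(z_i-m)$ satisfies $|X-\mathbb EX|\le C$. Since $e^t\ge1+t+ct^2$ on bounded intervals,
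$$J_i\ge c\operatorname{Var}X=\frac c2\,\mathbb E\Big[\Big((m-m')\cdot\big(z_i-\tfrac{m+m'}2\big)\Big)^2\Big].$$
For any unit vector $v$, some $j$ has $|v_j|\ge d^{-1/2}$. For each $u_i\in U_j$ we then have
$$\big|v\cdot\big(z_i-\tfrac{m+m'}2\big)\big|\ge(2R+2)-1-2R=1.$$
Apply this inside the expectation with $v$ parallel to $m-m'$. It gives $\frac1n\sum_iJ_i\ge c\,\mathbb E|m-m'|^2$.

By (12), some value $m_*$ of $m'$ satisfies $\mathbb E|m-m_*|^2+(R-|m_*|)^2\le Cw^{-k}$. Let $b$ be a point of the sphere $\partial B$ nearest to $m_*$. Convexity of the KL divergence gives
$$\mathrm{KL}\big(q_{\hat\mu}\|\mathcal N(b,I_d)\big)\le\tfrac12\mathbb E|m-b|^2\le Cw^{-k}.\qquad∎$$

### A.6 Proof of Theorem 3

Work again on $\{\Xi\le C\}$. The case $q_\mu=p$ is trivial. Otherwise, let $f=\log(q_\mu/p)$. Since $\int e^{-f}q_\mu=1$, we have
$$\Delta:=\mathcal E_\mu[e^{-f}-1]=\frac1n\sum_ie^{-f(z_i)}-1,$$
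and therefore
$$\mathcal R_n(\mu)-\mathcal L(\mu)=\mathcal E_\mu[\psi(f)]+\log(1+\Delta)-\Delta.\tag{13}$$

Write $e^{-f}-1=-f\int_0^1e^{-tf}dt$ and $\psi(f)=f^2\int_0^1(1-t)e^{-tf}dt$. By (7), $|e^{-tf}|_z\le Ce^{C|z|}$ for $t\in[0,1]$. The product rule and Lemma 2(b) then give
$$\|e^{-f}-1\|\le C_\eta H^{1-\eta},\qquad\|\psi(f)\|\le C_\eta H^{2-2\eta}.$$

Next, $\mathcal L_n(\mu)\le\mathcal L(\mu)+\Xi\|f\|\le C$, because $\mathcal L\le2R^2$ by joint convexity. Jensen's inequality gives $1+\Delta\ge e^{-\mathcal L_n(\mu)}\ge c$, so $|\log(1+\Delta)-\Delta|\le C\Delta^2$. Applying Lemma 1 to (13),
$$|\mathcal R_n(\mu)-\mathcal L(\mu)|\le C_\eta(\bar w+\bar w^2)H^{2-2\eta}\le C_\eta\bar w\,\mathcal L(\mu)^{1-\eta}.$$

For the second claim, compare $\tilde\mu$ with any $\mu\in\mathcal M$ such that $\mathcal L(\mu)\le\mathcal L(\tilde\mu)$. This yields
$$\mathcal L(\tilde\mu)\le\inf_{\mathcal M}\mathcal L+2C_\eta w\,\mathcal L(\tilde\mu)^{1-\eta}.$$
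Take $\eta=1/(2M)$. If $\mathcal L(\tilde\mu)>w^M$, the last term is at most $2C_\eta\sqrt w\,\mathcal L(\tilde\mu)$. For $w\le c_M$ it can be absorbed into the left-hand side. ∎

### A.7 Proof of Theorem 4

*Claim.* There is an integer $N=N(\tau,d,R)$ with the following property. Whenever $q,p\in\mathcal Q$, $\mathrm{KL}(q\|p)\ge\tau$ and $\lambda\in\mathbb R$, there is a point $v$ with $|v|\le N$ such that
$$\psi\Big(\log\frac{q(z)}{p(z)}+\lambda\Big)\ge\frac1N\qquad\text{for all }z\text{ with }|z-v|\le R+1.$$

Suppose not, and for each $N$ take a counterexample $(q_N,p_N,\lambda_N)$. Put $f_N=\log(q_N/p_N)$. Taking $v=0$ and using (7) shows that $\lambda_N$ is bounded, since $\psi(t)\to\infty$ as $|t|\to\infty$.

Pass to a subsequence along which $\lambda_N\to\lambda$ and the two mixing laws converge weakly on $B$, say to $G$ and $G_0$. Let $q=\varphi*G$ and $p=\varphi*G_0$. Then $f_N\to f=\log(q/p)$ locally uniformly. By (7) and dominated convergence, $\mathrm{KL}(q\|p)\ge\tau$.

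Fix any closed ball of radius $R+1$. For large $N$ it contains a point where $\psi(f_N+\lambda_N)<1/N$. By compactness, it contains a zero of $f+\lambda$. That point is also a zero of
$$\frac{e^\lambda q(z)-p(z)}{\varphi(z)}=\int e^{z\cdot m}\,e^{-|m|^2/2}\,d(e^\lambda G-G_0)(m).$$
Lemma 3 gives $e^\lambda G=G_0$. Comparing total masses, $\lambda=0$ and $q=p$. This contradiction proves the claim.

Now choose finitely many balls of radius $\frac12$ such that every unit ball centred in $\{|v|\le N\}$ contains one of them. Let $2\gamma>0$ be the smallest of their Gaussian measures, and let $L$ be their number. By Hoeffding's inequality, each contains at least $\gamma n$ of the $u_i$, except with probability at most $Le^{-2\gamma^2n}$. This event involves only the $u_i$.

On this event, take any $p\in\mathcal Q$ and $\mu\in\mathcal M_\infty$ with $\mathrm{KL}(q_\mu\|p)\ge\tau$, and any $\lambda$. Let $v$ be given by the claim. At least $\gamma n$ indices satisfy $|u_i-v|\le1$. For these indices $|z_i-v|\le R+1$, however $\mu(\epsilon_i)\in B$ was chosen. Since $\psi\ge0$, (3) gives $\mathcal R_n(\mu)\ge\gamma/N$.

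Any positive $\tau'<\min\{\gamma/N,\,2\gamma^2,\,1/L\}$ therefore has the stated property. ∎
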